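\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\En}{\mathcal E}
\newcommand{\Ap}{\mathcal A}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\defi}{def}
\title{From Denoising to Low-Degree Hardness\\ Under Arbitrary Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
About $n/d^{1/(k-2)}$ readings of a hidden source make noisy order-$k$ parity data of mean degree $d$ easy to fit. We show that, for low-degree estimators, more general measurements do not lower this exponent. For a Gaussian record (tensor PCA), the measurement may be any function of the source and the record, and each output may be the sign of a polynomial in the slightly dithered record. For a sparse one-bit record, the measurement may be any function of the source. The bounds are tight up to powers of the estimator's degree. They remain of order at least $\sqrt n$ bits as the spectral threshold is approached, although the logarithm of the time needed without advice falls to $n^{o(1)}$. The proof rests on a theorem for every finitely supported prior: when Bayesian denoising cannot sustain the state evolution of message passing, with slack polynomial in the degree, low-degree polynomials and their signs fail as well. No independence, symmetry or sign condition on the prior is needed.
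\end{abstract}

\section{Introduction}\label{sec:intro}
A measurement can be statistically redundant and still remove a computational obstacle. \citet{soltanalian} studies this effect for noisy products of $k$ signs, one from each of $k$ blocks of size $n$. When each sign occurs in $d\asymp\log n$ products, order $n/d^{1/(k-2)}$ extra readings of the source allow exact optimization in nearly linear time. The converse in that work covers local estimators and independently placed readings. Its discussion asks whether adaptive or nonlocal methods need fewer readings, and calls for judging a measurement by the computation it enables.

Reading single coordinates is only one design. A sensor could return a quantized projection, a hash, or a pointer to a useful statistic of the data. There is room for such designs to matter. With no readings, the problem can be solved in time $\exp(\widetilde O(n/d^{2/(k-2)}))$ \citep{wem,basu,sh}. If that computation were a search among $2^Q$ candidates, each completed in polynomial time, then $Q=\widetilde O(n/d^{2/(k-2)})$ well-chosen bits would suffice. For triples at $d=n^{0.49}$, this would replace $n^{0.51}$ readings by about $n^{0.02}$ bits.

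We show that low-degree estimators admit no such saving. The exponent of coordinate readings is optimal among measurements computed with unlimited resources. The usual way to dispose of advice is to enumerate its values. That cannot prove this result, because the enumeration takes far longer than solving the problem outright.

The difficulty is that a measurement leaves an arbitrary posterior law on the source, whereas low-degree calculations normally use an explicit prior. We therefore prove a lower bound for all priors. Its only input is the performance of the best denoiser for the source in Gaussian noise. This also supplies a criterion for measurement design: a measurement can start low-degree inference only by improving that denoiser.

\section{The two records and the allowed measurements}\label{sec:model}
Fix $k\ge3$. The source $X=(X_1,\ldots,X_k)$ is uniform on $(\{-1,1\}^n)^k$, and $T=X_1\otimes\cdots\otimes X_k$ is its tensor of products. We also view $X$ as a vector with $N=kn$ coordinates $X_v$.

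The \emph{sparse record} has $m=dn$ independent uniform addresses $e_i\in[n]^k$ and labels $Y_i=T_{e_i}\eta_i$. The signs $\eta_i$ are independent, with fixed mean $\mu\in(0,1)$. The \emph{Gaussian record} is
\begin{equation}\label{eq:gaussian}
 Y=\tau T+W,\qquad d=\tau^2n^{k-1},
\end{equation}
where $W$ has independent standard normal entries. In both records $d\ge1$ measures the evidence available about one sign when all the others are known. It may depend on $n$.

\paragraph{Measurements.}
A $Q$-bit measurement is a random variable $A$ with at most $2^Q$ values. A \emph{source measurement} is any randomized function of $X$. An \emph{unrestricted measurement} is any randomized function of $X$ and the record. The latter includes the replies to any $Q$ binary questions chosen adaptively after inspecting all the data. Neither kind has to be efficiently computable.

\paragraph{Estimators.}
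A \emph{polynomial estimator} of degree $D$ outputs $f_{A,v}(Y)$ at coordinate $v$, where every $f_{a,v}$ has degree at most $D$ in the labels. Coefficients are arbitrary. In the sparse record they may also depend on all the addresses. The risk is $N^{-1}\sum_v\E(f_{A,v}(Y)-X_v)^2$, so the zero estimator has risk one.

A \emph{threshold estimator} outputs $\widehat X_v=\sgn f_{A,v}$, with $\sgn0=1$. No bound on the size of the polynomials is imposed. Its overlap in block $i$ is $|\langle\widehat X_i,X_i\rangle|/n$.

\paragraph{Dither.}
When the measurement has seen the Gaussian record, we evaluate the estimator at
\[
 \widetilde Y=Y+\sqrt\delta\,W',\qquad 0<\delta\le1,
\]
with fresh standard normal $W'$. Thus the estimator must tolerate a small perturbation that the measurement could not anticipate. The level $\delta$ may tend to zero.

\section{How many bits start low-degree inference?}\label{sec:bits}
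The answer is governed by
\begin{equation}\label{eq:Delta}
 \Delta=d\left(\frac{Q+\sqrt n}{n}\right)^{k-2}.
\end{equation}

\begin{theorem}[The reading exponent under arbitrary measurements]\label{thm:main}
Let $d$, $Q$, $D\ge1$ and $\delta$ depend on $n$.
\begin{enumerate}
\item[(a)] For the sparse record, suppose $D^{2k}\Delta\to0$. With any $Q$-bit source measurement, every polynomial estimator of degree $D$ has risk at least $1-o(1)$.
\item[(b)] For the Gaussian record, suppose $D^{2k+7}\Delta/\delta\to0$. With any unrestricted $Q$-bit measurement, every threshold estimator of degree $D$ evaluated at $\widetilde Y$ has expected overlap $o(1)$ in each block. For a source measurement, the same holds at $Y$ itself if $D^{2k+7}\Delta\to0$.
\item[(c)] Conversely, suppose $d\to\infty$ and $d\le n^{k/2-1}$. In either record, with or without dither, reading
\[
 O\bigl(n(\log d/d)^{1/(k-2)}\bigr)
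\]
fixed coordinates of $X$ allows a polynomial estimator of degree $O(\log d)$ with risk $o(1)$. Its signs have expected overlap $1-o(1)$.
\end{enumerate}
\end{theorem}

Take $d=n^\beta$ with $0<\beta<k/2-1$, and let $C\log n\le D\le n^{o(1)}$ and $\delta\ge n^{-o(1)}$. The number of bits needed is then
\[
 n^{1-\beta/(k-2)+o(1)}.
\]
The exponent tends to $1/2$, not to zero, as $d$ approaches the spectral threshold $n^{k/2-1}$. At $d\asymp\log n$ and $D$ a sufficiently large power of $\log\log n$, the budget $n/(\log n)^{1/(k-2)}$ of \citet{soltanalian} is optimal up to powers of $\log\log n$.

Part (b) also excludes exact optimization. With high probability, $|\langle W,x_1\otimes\cdots\otimes x_k\rangle|\le2\sqrt{kn^{k+1}}$ for all sign assignments $x$. The block overlaps of a maximizer of $\langle Y,x_1\otimes\cdots\otimes x_k\rangle$ therefore have product at least $1-4\sqrt{k/d}$. When $d\to\infty$, an estimator covered by (b) returns a maximizer with probability $o(1)$.

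Without advice, the same argument bounds the chance of a lucky input.

\begin{corollary}[Exponentially rare success]\label{cor:rare}
Fix $\epsilon>0$ and an estimator of degree $D$ that uses no measurement. Let $n$ be sufficiently large. If $Q$ satisfies the condition in (a), at most a fraction $e^{-Q}$ of sources have conditional risk at most $1-\epsilon$. If $Q$ satisfies the first condition in (b), then with probability at least $1-e^{-Q}$ over $(X,Y)$, every block overlap, averaged over the dither, is below $\epsilon$.
\end{corollary}

Guessing the readings in (c) attains the same exponent. Thus the success probability of these estimators is governed by $n/d^{1/(k-2)}$, while the known running time is governed by $n/d^{2/(k-2)}$. Restarting such an estimator cannot reproduce the subexponential algorithms.

\paragraph{Why bits act like readings.}
Call $\E\|\E[X\mid\cdot\,]\|^2$ the energy of some information about $X$. Any $Q$ bits carry energy $O(Q)$, even together with a Gaussian observation of $X$ at signal-to-noise ratio $p=Q/n$. Contracting the record against $k-1$ estimates of energy $Q$ gives a new observation with ratio of order
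\[
 \tau^2Q^{k-1}=p\cdot d(Q/n)^{k-2}.
\]
This is weaker than the observation we began with when $\Delta$ is small. The term $\sqrt n$ in~\eqref{eq:Delta} reflects spectral methods, which behave as though they had been given about $\sqrt n$ readings. Section~\ref{sec:general} turns this calculation about one algorithm into a bound for every low-degree estimator.

Message passing with Gaussian side information was analyzed by \citet{rm}, and (c) is a version of their power iteration. Low-degree bounds without advice appear in \citet{kwb}, \citet{mao} and \citet{fs}. Lower bounds against signs of polynomials are harder to obtain; see \citet{dklp} for non-Gaussian component analysis and \citet{hsieh} for related consequences of low-degree bounds. In cryptographic terms, (a) is a low-degree form of leakage resilience for sparse noisy parity. Results of that type for learning with errors come from reductions \citep{gkpv,bd}.

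\section{What must a measurement expose?}\label{sec:general}
Let $Z$ be any random vector with finite support in $\R^N$. Its \emph{denoising curve} is
\begin{equation}\label{eq:curve}
 \En(p)=\E\bigl\|\E[Z\mid\sqrt p\,Z+W^\circ]\bigr\|^2,
\end{equation}
where $W^\circ$ is standard normal in $\R^N$. We observe
\[
 Y=S+W,\qquad S=L(Z^{\otimes k}),
\]
where $L$ is a linear map of operator norm at most $\tau$ and $W$ is independent standard normal noise. Taking $L$ to be $\tau$ times a coordinate projection gives~\eqref{eq:gaussian}.

The next theorem finds a summary $U$ of the source that contains nearly everything low-degree polynomials can learn about it. A subscript $u$ denotes conditioning on $U=u$.

\begin{theorem}[A low-degree barrier for every prior]\label{thm:general}
Let $k\ge2$ and $D\ge1$. Choose $p,R>0$ with $pR\ge1$, and suppose
\begin{equation}\label{eq:theta}
 \theta=(5kD)^{2k}\,\frac{\tau^2R^{k-1}}{p}\le\frac12 .
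\end{equation}
There is a finite-valued $U$, generated from $Z$ independently of the noise, with
\[
 I(U;Z)\le p\,\En(p),\qquad \E\|\E[Z\mid U]\|^2\le5\,\En(p).
\]
Its values include a good set of probability at least $1-2\En(p)/R$. For every good $u$ and every polynomial $f$ of degree at most $D$:
\begin{enumerate}
\item[(i)] $\Var_u\bigl(\E[f(Y)\mid Z]\bigr)\le2\theta\,\Var_uf(Y)$.
\item[(ii)] $\Pr_u\{\sgn f(Y)\ne\sigma_f(u,W_1)\}\le C(\theta D^7)^{1/4}$ for some function $\sigma_f$. Here $C$ is absolute, and $W_1$ is a Gaussian vector that is independent of $(Z,U)$ and common to all $f$.
\end{enumerate}
\end{theorem}

Given a good $u$, part (i) bounds the squared correlation of $f(Y)$ with every function of $Z$ by $2\theta$. In particular, any polynomials $f_v$ of degree at most $D$ satisfy
\begin{equation}\label{eq:risk}
 \sum_v\E(f_v(Y)-Z_v)^2\ge(1-2\theta)\Bigl(\E\bigl[\|Z\|^2;\,U\text{ good}\bigr]-5\En(p)\Bigr).
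\end{equation}

Up to a constant, the state evolution of Bayes-optimal message passing is the map $p\mapsto\tau^2\En(p)^{k-1}$ \citep{lesieur}. With $R$ a large multiple of $\max\{\En(p),1/p\}$, condition~\eqref{eq:theta} says that this map falls below the diagonal at $p$, with the energy counted as at least $1/p$ and with slack polynomial in $D$. One such point is enough.

\paragraph{How an arbitrary prior becomes manageable.}
Low-degree estimation is controlled by cumulants \citep{sw}. These can be enormous for a general prior, even for a mixture of two product laws, so the prior must first be split. Let $B$ be a noisy copy of $Z$, and choose $U$ to maximize
\[
 I(U;B)-\tfrac12I(U;Z).
\]
The denoising curve bounds the information in $U$. Since no component can be split profitably again, $Z$ and $B$ have squared maximal correlation at most $1/2$ within each component.

Every polynomial in $Z$ has an unbiased estimator that is a polynomial in $B$. Applied to that estimator, the correlation bound becomes a Poincar\'e inequality with derivatives of all orders. Iterating it bounds the Euclidean norm of every cumulant tensor by the denoising energy. A cumulant involving $j$ copies of $Z^{\otimes k}$ is a sum of connected products with at most $(k-1)j$ such factors. This count produces the power $R^{k-1}$ in~\eqref{eq:theta}.

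\paragraph{Two examples.}
Let $Z$ have independent Bernoulli$(\rho)$ entries, with $\rho\to0$ and $\rho N\to\infty$. The likelihood ratio of one noisy coordinate against pure noise is at least $1/2$, which gives $\En(1)\le2e\rho^2N$. By~\eqref{eq:risk}, estimation fails when $D^{2k}\tau^2\max\{1,\rho^2N\}^{k-1}\to0$. At $k=2$ this is the planted submatrix bound of \citet{sw}.

Next, let $A$ consist of a linear number of parities of $X$, chosen so that every nonempty product of them involves at least $cN$ coordinates. Take $p=n^{-1/2}$. An observation of $X$ at ratio $2p$ can be simulated from a copy that keeps each coordinate with probability $\sqrt{2p}$. Its mutual information with $A$ is therefore $e^{-\Omega(n)}$. Identities~\eqref{eq:immse} and~\eqref{eq:chain} below then give average energy $O(\sqrt n)$ given $A$. So~\eqref{eq:risk} yields the same barrier as with no measurement. A linear number of bits can be useless where a sublinear number of readings succeeds.

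The optimization defining $U$ is an information bottleneck \citep{ww,tpb}. The relation between its second variation and maximal correlation is explained by \citet{agkn}. Other inexpensive decompositions of measures are due to \citet{austin} and \citet{eldan}. Iterating a Poincar\'e-type inequality is standard in higher-order concentration \citep{aw}, and \citet{egv} simplify cumulants by conditioning in specific latent models. Earlier links between message passing, free-energy barriers and low-degree estimation treat independent coordinates or other particular classes of priors \citep{mw,sohnwein,twz}. Several of those results give sharp constants. Theorem~\ref{thm:general} gives up the constant and removes the structural assumptions on the prior.

\section{Discussion}
For the estimators considered here, a measurement is worth no more than the denoising energy it supplies. Coordinate readings already supply energy proportional to their number, which is the largest order possible. Their exponent is therefore optimal, even though the source can be found in far less time than it takes to guess them.

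Three limits remain. First, the theorems concern polynomials and their signs, not all efficient algorithms, and low-degree predictions can fail on structured instances \citep{blrs}. Second, the measurement in the sparse record may not inspect the record, and an unrestricted measurement of the Gaussian record requires dither. We do not know whether these conditions can be removed. Third, the bounds lose a power of $D$. They determine the exponent at polynomial density, but they give no leading constant, and at logarithmic density they are nearly tight only for small $D$.

\section*{Impact Statement}
These are lower bounds for restricted estimators in idealized models. They are evidence about leakage in parity-based cryptography, not a proof of its security.

\section*{AI Disclosure Statement}
An AI system produced the results and the text. No claim relies on a numerical computation.

\appendix
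\section*{Guide to the proofs}
Appendix~\ref{app:split} constructs $U$, and Appendix~\ref{app:cumulants} bounds the cumulants within each of its components. Appendix~\ref{app:poly} proves Theorem~\ref{thm:general}. Appendices~\ref{app:converse} and~\ref{app:upper} prove Theorem~\ref{thm:main} and Corollary~\ref{cor:rare}.

\paragraph{Notation and standard facts.}
Logarithms and information are in natural units. The norm of a tensor is the Euclidean norm of its entries. We write $\kappa(h,\xi^{[s]})$ for the tensor of joint cumulants of a scalar $h$ with $s$ coordinates of a random vector $\xi$, and $\kappa(\xi^{[s]})$ for the order-$s$ cumulant tensor of $\xi$. We use three standard facts.

\emph{Hermite expansion.} If $f$ is a polynomial and $g(x)=\E f(x+W)$ with $W$ standard normal, then
\begin{equation}\label{eq:hermite}
 \E f(x+W)^2=\sum_{i\ge0}\frac{\|\nabla^ig(x)\|^2}{i!}.
\end{equation}
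The map $f\mapsto g$ is a degree-preserving bijection on polynomials.

\emph{The I--MMSE identity} \citep{gsv}. For $B_s=\sqrt sZ+W^\circ$,
\[
 I(Z;B_s)=\tfrac12\int_0^s\E\|Z-\E[Z\mid B_r]\|^2\,dr .
\]

\emph{Cumulants of products} \citep{ls}. Arrange bounded random variables in groups. The joint cumulant of the group products is a sum over partitions of the variables, and each partition contributes the product of the cumulants of its blocks. Only \emph{connected} partitions occur, meaning that the incidence graph between blocks and groups is connected.

\section{Splitting the prior}\label{app:split}
Put $t=p/3$ and $B=B_t$.

\begin{lemma}[Weak dependence on a noisy copy]\label{lem:split}
There is a finite-valued $U$, determined in law by $p$ and the law of $Z$, with the following properties.
\begin{enumerate}
\item[(a)] For every $u$ and every $g$ of finite variance, $\Var_u(\E[g(B)\mid Z])\le\frac12\Var_ug(B)$.
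\item[(b)] $I(U;Z)\le p\En(p)$, and $J_u=t\,\E_u\|\E_u[Z\mid B]\|^2$ satisfies $\E J_U\le\frac32p\En(p)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\pi$ be the law of $Z$. For a law $\nu$ on its support, let $\En_\nu$ be the denoising curve, and let $K_s(\nu)$ be the divergence of the law of $B_s$ from the standard normal law. Since $K_s(\nu)=\frac s2\E_\nu\|Z\|^2-I_\nu(Z;B_s)$, the I--MMSE identity gives
\begin{equation}\label{eq:immse}
 K_s(\nu)=\tfrac12\int_0^s\En_\nu(r)\,dr .
\end{equation}
The curve $\En_\nu$ is nonnegative and nondecreasing. Hence
\begin{equation}\label{eq:K}
 K_p(\nu)\ge3K_t(\nu),\qquad K_p(\nu)\ge t\En_\nu(t),\qquad K_p(\pi)\le\tfrac12p\En(p).
\end{equation}
A mixture representation $\pi=\E\nu_U$ defines a variable $U$ with conditional laws $\nu_u$, and
\begin{equation}\label{eq:chain}
 \E K_s(\nu_U)=K_s(\pi)+I(U;B_s).
\end{equation}

Set $\Phi(\nu)=K_t(\nu)+\frac12H(\nu)$, where $H$ is Shannon entropy. This function is continuous on a compact simplex, so the convex hull of its graph is compact. Some finite mixture therefore maximizes
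\[
 \E\Phi(\nu_U)-\Phi(\pi)=I(U;B)-\tfrac12I(U;Z).
\]
Fix such a mixture, with all weights positive.

For (a), let $h$ be a function of $Z$ with $\E_uh=0$. For small $\epsilon$, split $\nu_u$ equally into the two laws $(1\pm\epsilon h)\nu_u$. The density of $B$ is multiplied by $1\pm\epsilon\psi$, where $\psi=\E_u[h\mid B]$ is bounded. The average of $\Phi$ over the two laws exceeds $\Phi(\nu_u)$ by
\[
 \frac{\epsilon^2}2\Bigl(\E_u\psi^2-\tfrac12\E_uh^2\Bigr)+O(\epsilon^3).
\]
Maximality forces $\E_u\psi^2\le\frac12\E_uh^2$. Thus conditional expectation given $B$ has squared norm at most $1/2$ on centered functions of $Z$. Its adjoint has the same norm, which is (a).

For (b), comparison with a constant $U$ gives $I(U;B)\ge\frac12I(U;Z)$. By~\eqref{eq:K}, \eqref{eq:chain} and data processing,
\[
 \tfrac32I(U;Z)\le3\E K_t(\nu_U)\le\E K_p(\nu_U)\le K_p(\pi)+I(U;Z).
\]
Hence $I(U;Z)\le2K_p(\pi)\le p\En(p)$, and $\E J_U\le\E K_p(\nu_U)\le3K_p(\pi)\le\frac32p\En(p)$.
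\end{proof}

Call $u$ \emph{good} if $J_u\le pR$. By Markov's inequality, the other values have total probability at most $2\En(p)/R$. By Jensen's inequality, $\E\|\E[Z\mid U]\|^2\le\E J_U/t\le5\En(p)$. This proves the assertions about $U$ in Theorem~\ref{thm:general}.

\section{Cumulants within a component}\label{app:cumulants}
In this appendix and the next, all laws and cumulants are conditional on a fixed value $U=u$.

For a bounded random vector $\xi$, define the symmetric Appell tensors $\Ap_s$ near $w=0$ by
\[
 \frac{e^{\langle w,x\rangle}}{\E e^{\langle w,\xi\rangle}}=\sum_{s\ge0}\frac{\langle w^{\otimes s},\Ap_s(x)\rangle}{s!}.
\]
For a symmetric tensor $M$ of order $s$, put $P_M=\langle M,\Ap_s\rangle$, and let $M_v$ be its slice at coordinate $v$. Comparing coefficients in $w$ gives, for $s\ge1$,
\begin{equation}\label{eq:appell}
 \E P_M(\xi)=0,\qquad \partial_vP_M=sP_{M_v},\qquad \E[h\,\Ap_s(\xi)]=\kappa(h,\xi^{[s]}).
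\end{equation}
The last identity follows by differentiating $\log\E e^{\alpha h+\langle w,\xi\rangle}$ at $\alpha=0$. Every polynomial $g$ also has the expansion
\begin{equation}\label{eq:expansion}
 g(x)=\sum_{j\ge0}\frac{\langle\E\nabla^jg(\xi),\Ap_j(x)\rangle}{j!}.
\end{equation}
Indeed, for $g=e^{\langle w,\cdot\rangle}$ this is the definition, and coefficients in $w$ give all monomials.

\begin{lemma}[Cumulants of the source]\label{lem:cumulant}
Let $\zeta=\sqrt tZ$. For every function $h$ of $Z$ and every $s\ge1$,
\[
 \|\kappa(h,\zeta^{[s]})\|\le2^{s/2}\,s!\,\sqrt{\Var h},\qquad
 \|\kappa(\zeta^{[s]})\|\le2^{s/2}(s-1)!\,\sqrt{J_u}.
\]
\end{lemma}
\begin{proof}
Recall that $B=\zeta+W^\circ$. For a polynomial $P$, let $\widehat P$ be the polynomial with $\E\widehat P(x+W^\circ)=P(x)$. Write
\[
 \mathcal D(P)=\sum_{i\ge1}\frac{\E\|\nabla^iP(\zeta)\|^2}{i!}.
\]
By~\eqref{eq:hermite}, $\Var\widehat P(B)=\Var P(\zeta)+\mathcal D(P)$. Lemma~\ref{lem:split}(a) therefore gives
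\begin{equation}\label{eq:poincare}
 \Var P(\zeta)\le\mathcal D(P).
\end{equation}

Use the Appell tensors of $\zeta$. We claim that, for $M$ of order $s\ge1$,
\begin{equation}\label{eq:appell-bound}
 \E P_M(\zeta)^2\le\mathcal D(P_M)\le2^s(s!)^2\|M\|^2 .
\end{equation}
The first inequality is~\eqref{eq:poincare}. For the second, each entry of $\nabla^iP_M$ is $s!/(s-i)!$ times the Appell polynomial of a slice of $M$. The squared norms of these slices sum to $\|M\|^2$. At order zero, $P_M=M$. Induction on $s$ now gives
\[
 \mathcal D(P_M)\le(s!)^2\|M\|^2\sum_{i=1}^s\frac{2^{s-i}}{i!}\le(e^{1/2}-1)\,2^s(s!)^2\|M\|^2,
\]
which proves the claim. Since $\langle M,\kappa(h,\zeta^{[s]})\rangle=\Cov(h,P_M(\zeta))$, Cauchy--Schwarz gives the first bound of the lemma.

For the second bound, put $\bar\zeta=\E[\zeta\mid B]$, so that $\E\|\bar\zeta\|^2=J_u$. The case $s=1$ is Jensen's inequality. For $M$ of order $s-1\ge1$,
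\[
 \langle M,\kappa(\zeta_v,\zeta^{[s-1]})\rangle=\E[\zeta_vP_M(\zeta)]=\E[\zeta_v\widehat P_M(B)]=\E[\bar\zeta_v\widehat P_M(B)].
\]
By~\eqref{eq:appell-bound}, $\E\widehat P_M(B)^2\le2\mathcal D(P_M)\le2^s((s-1)!)^2\|M\|^2$. Hence
\[
 \|\kappa(\zeta_v,\zeta^{[s-1]})\|^2\le2^s((s-1)!)^2\,\E\bar\zeta_v^2 .
\]
Sum over $v$.
\end{proof}

\begin{lemma}[Cumulants of the signal]\label{lem:signal}
Let $u$ be good, let $pR\ge1$, and define $\theta$ by the formula in~\eqref{eq:theta}, with no restriction on its size. For every function $h$ of $Z$ and $1\le j\le D$,
\[
 \|\kappa(h,S^{[j]})\|^2\le\theta^j\Var h .
\]
\end{lemma}
\begin{proof}
Apply the product formula to $h$ and $j$ copies of $\zeta^{\otimes k}$. There are $kj+1$ positions in $j+1$ groups. If a connected partition has $b$ blocks, its incidence multigraph has $b+j+1$ vertices and $kj+1$ edges. Hence $b-1\le(k-1)j$. Connectedness also prevents $h$ from forming a block by itself.

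For a fixed partition, the array of contributions is a tensor product of the block cumulants, up to a permutation of positions. Its norm is the product of their norms. By Lemma~\ref{lem:cumulant}, $J_u\le pR$ and $pR\ge1$, this norm is at most
\[
 2^{kj/2}(pR)^{(k-1)j/2}\sqrt{\Var h}\prod_{\text{blocks }\mathcal B}(|\mathcal B|-1)! .
\]
Summed over all partitions, the last product counts permutations by their cycles. Its sum is $(kj+1)!\le(2kD)^{kj}$.

Finally, $S=t^{-k/2}L(\zeta^{\otimes k})$, and cumulants are multilinear. Thus
\[
 \|\kappa(h,S^{[j]})\|^2\le\Bigl[\tau^2(3/p)^k(8k^2D^2)^k(pR)^{k-1}\Bigr]^j\Var h\le\theta^j\Var h. \qedhere
\]
\end{proof}

\section{Polynomials and their signs}\label{app:poly}
Fix a good $u$ and a polynomial $g$ of degree at most $D$. Take $h=g(S)$ in Lemma~\ref{lem:signal}. Equations~\eqref{eq:appell} and~\eqref{eq:expansion}, with $\xi=S$, give
\[
 \Var g(S)=\sum_{j=1}^D\frac{\langle\E\nabla^jg(S),\kappa(h,S^{[j]})\rangle}{j!}
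 \le\sqrt{\Var g(S)}\sum_{j=1}^D\frac{\theta^{j/2}\|\E\nabla^jg(S)\|}{j!}.
\]
Since $\sum_{j\ge1}1/j!<2$, Cauchy--Schwarz yields
\begin{equation}\label{eq:variance}
 \Var g(S)\le2\sum_{j=1}^D\frac{\theta^j\,\|\E\nabla^jg(S)\|^2}{j!}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:general}(i)]
Take $g(x)=\E f(x+W)$. Since $\theta\le1$, Jensen's inequality and~\eqref{eq:hermite} bound the right side of~\eqref{eq:variance} by $2\theta\,\E\Var(f(Y)\mid Z)\le2\theta\Var f(Y)$.
\end{proof}

It follows that $\Var_u(f_v(Y)-Z_v)\ge(1-2\theta)\Var_uZ_v$. Summing over $v$ and averaging over good $u$ gives~\eqref{eq:risk}.

For signs we need to compare whole functions of the noise. Regard $F_z=f(L(z^{\otimes k})+\cdot\,)$ as an element of Gaussian $L^2$, and put $\bar F=\E F_Z$. Use~\eqref{eq:hermite}, and apply~\eqref{eq:variance} to every entry of every $\nabla^ig$. When $\theta D\le1$, this gives
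\begin{equation}\label{eq:function}
\begin{split}
 \E\|F_Z-\bar F\|^2&\le2\sum_{i\ge0,\,j\ge1}\frac{\theta^j\|\E\nabla^{i+j}g(S)\|^2}{i!\,j!}\\
 &=2\sum_{l=1}^D\bigl((1+\theta)^l-1\bigr)\frac{\|\E\nabla^lg(S)\|^2}{l!}\le4\theta D\,\|\bar F\|^2 .
\end{split}
\end{equation}

The next lemma is due to \citet{km}, building on \citet{kane}. We include a short proof.

\begin{lemma}[Derivatives at a random point]\label{lem:derivative}
There is an absolute $C_0\ge1$ with the following property. For every polynomial $P$ of degree at most $D$ and every $0<\eta<1$, with probability at least $1-\eta$ over a standard normal $G$,
\[
 \|\nabla^iP(G)\|\le(C_0D^3/\eta)^i\,|P(G)|\qquad(1\le i\le D).
\]
\end{lemma}
\begin{proof}
Let $G'$ be an independent copy of $G$. For a scalar polynomial $g$ of degree at most $D$, put $q(\phi)=g(G\cos\phi+G'\sin\phi)$. Unless $q$ vanishes identically, it equals $e^{-\mathrm iD\phi}$ times a polynomial in $e^{\mathrm i\phi}$ with at most $2D$ roots $z_l$. Thus
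\[
 |q'/q|\le D+\sum_l|e^{\mathrm i\phi}-z_l|^{-1}.
\]
For $K\ge2D$, the inequality $|q'|>K|q|$ puts $e^{\mathrm i\phi}$ within $4D/K$ of a root. This happens for a fraction $O(D^2/K)$ of angles. The pair $(G,G')$ is invariant under rotations, so
\begin{equation}\label{eq:scalar}
 \Pr\{|\langle\nabla g(G),G'\rangle|>K|g(G)|\}=O(D^2/K).
\end{equation}
For $K<2D$ this bound is trivial.

Now let $V$ be a tensor-valued polynomial of degree at most $D$, and take $g=\langle\Gamma,V\rangle$ with $\Gamma$ an independent standard normal tensor. Given $G$, the variable $\langle\nabla g,G'\rangle$ has second moment $\|\nabla V\|^2$ and fourth moment at most $9\|\nabla V\|^4$. By the Paley--Zygmund inequality, its magnitude is at least $\|\nabla V\|/2$ with probability at least $1/16$. Also $|g|\le6\|V\|$ except with probability at most $1/36$.

Hence, whenever $\|\nabla V\|>12K\|V\|$, the event in~\eqref{eq:scalar} has conditional probability at least $1/30$. It follows that $\Pr\{\|\nabla V\|>12K\|V\|\}=O(D^2/K)$. Apply this to $V=\nabla^iP$ for $0\le i<D$ and take a union bound.
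\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(ii)]
Put $\eta=(\theta D^7)^{1/4}$ and $c=1/(4C_0^2)$. We may assume $f\ne0$ and $0<\eta\le c$, since otherwise the claim is trivial for large enough $C$. With $\gamma=c\eta^3/D^6$, write
\[
 W=\sqrt{1-\gamma}\,W_1+\sqrt\gamma\,W_2
\]
for independent standard normal $W_1,W_2$. Define
\[
 F_{z,w}=f\bigl(L(z^{\otimes k})+\sqrt{1-\gamma}\,w+\sqrt\gamma\,\cdot\,\bigr),\qquad P_z(w)=\E F_{z,w}(W_2).
\]

Fix $z$. The polynomial $P_z$ is nonzero, so $P_z(W_1)\ne0$ almost surely. By~\eqref{eq:hermite} and Lemma~\ref{lem:derivative}, outside a set of $w$ of probability $\eta$,
\[
 \Var F_{z,w}(W_2)=\sum_{i\ge1}\Bigl(\frac\gamma{1-\gamma}\Bigr)^i\frac{\|\nabla^iP_z(w)\|^2}{i!}
 \le(e^{\eta/2}-1)P_z(w)^2\le\eta P_z(w)^2 .
\]
For such $w$ we have $\|F_{z,w}\|\le\sqrt2|P_z(w)|$. By Chebyshev's inequality, $F_{z,w}(W_2)$ has the sign of $P_z(w)$ except with probability $\eta$.

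Next fix $w$. The function $F_{Z,w}$ is one fixed polynomial evaluated at $S/\sqrt\gamma+\cdot\,$. So~\eqref{eq:function} applies with $\theta/\gamma$ in place of $\theta$, and $\theta D/\gamma=\eta/c\le1$. Write $\bar F_w=\E F_{Z,w}$ and $\bar P(w)=\E P_Z(w)$. By Markov's inequality, except with probability $64\eta/c$ over $Z$,
\[
 \|F_{Z,w}-\bar F_w\|\le\tfrac14\|\bar F_w\|\le\tfrac13\|F_{Z,w}\| .
\]

Outside these three exceptional events,
\[
 |P_Z(W_1)-\bar P(W_1)|\le\tfrac13\|F_{Z,W_1}\|<|P_Z(W_1)|,
\]
and hence $\sgn f(Y)=\sgn P_Z(W_1)=\sgn\bar P(W_1)$. Take $\sigma_f(u,W_1)=\sgn\bar P(W_1)$. The total exceptional probability is at most $(2+64/c)\eta$.
\end{proof}

\section{The converse for arbitrary measurements}\label{app:converse}
For a law $\pi$ on $\{-1,1\}^N$, let $\defi(\pi)$ be its divergence from the uniform law. Under the uniform law, $\E e^{\langle w,X\rangle}\le e^{\|w\|^2/2}$. The variational formula for divergence therefore gives
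\begin{equation}\label{eq:deficit}
 \|\E_\pi X\|^2\le2\defi(\pi),\qquad
 \E_\pi|\langle\sigma,X_i\rangle|\le\sqrt{2n(\defi(\pi)+\log2)}
\end{equation}
for every fixed $\sigma\in\{-1,1\}^n$.

Conditioning on a variable raises the average deficit by its mutual information with $X$. Since $I(X;B_p)\le pN/2$, the first inequality in~\eqref{eq:deficit}, applied to the posterior, gives
\begin{equation}\label{eq:energy}
 \En_\pi(p)\le2\defi(\pi)+pN .
\end{equation}

Consider any random prior $\pi$ with $\E\defi(\pi)\le Q$. The posterior after a $Q$-bit source measurement is an example, and we use nothing else about it. For $\eta\in(0,1)$ put
\[
 \bar Q=Q+\sqrt n,\qquad p=\bar Q/n,\qquad R=\bar Q/\eta .
\]
Then $pR\ge1$, and~\eqref{eq:energy} gives $\E\En_\pi(p)\le(k+2)\bar Q$. The hypotheses of (a) and (b) imply $\bar Q=o(n)$, because $d\ge1$. Construct $U$ separately for each $\pi$. Averaging over $\pi$ gives
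\begin{equation}\label{eq:averages}
 \Pr\{U\text{ not good}\}=O(\eta),\qquad
 \E\|\E[X\mid\pi,U]\|^2=O(\bar Q),\qquad \E\defi(\nu_U)=O(\bar Q).
\end{equation}
For $\tau^2=d/n^{k-1}$, the parameter in~\eqref{eq:theta} is
\begin{equation}\label{eq:theta-Delta}
 \theta=(5kD)^{2k}\Delta/\eta^{k-1}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
First take a source measurement. Given $A$ and a good $u$, Theorem~\ref{thm:general}(ii) replaces each output sign by a function of $(A,u,W_1)$, with error probability at most $C(\theta D^7)^{1/4}$. The vector of replacements is independent of $X$ given $(A,U)$. By~\eqref{eq:deficit}, \eqref{eq:averages} and Jensen's inequality, the expected overlap in each block is
\begin{equation}\label{eq:overlap}
 O\Bigl(\sqrt{\bar Q/n}+\eta+(\theta D^7)^{1/4}\Bigr).
\end{equation}
Let $\eta\to0$ slowly enough that $D^{2k+7}\Delta/\eta^{k-1}\to0$. By~\eqref{eq:theta-Delta}, the bound vanishes.

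For an unrestricted measurement, condition on the original noise $W=w$. The source is still uniform, and $A$ is now a randomized function of $X$ alone. A polynomial in $\widetilde Y$ is a polynomial of the same degree in
\[
 (\widetilde Y-w)/\sqrt\delta=(\tau/\sqrt\delta)\,T+W' .
\]
This is the Gaussian record with $d/\delta$ in place of $d$. Bound~\eqref{eq:overlap} holds for it uniformly in $w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Use Lemma~\ref{lem:signal} with
\[
 S=\tau T,\qquad \tau^2=\frac{\mu^2}{1-\mu^2}\,\frac m{n^k}.
\]
This changes~\eqref{eq:theta-Delta} by a constant factor. The variables $(X,A,U)$ are independent of the addresses.

Condition on $A$, a good $u$ and the addresses. We may take $f=f_{A,v}$ multilinear in the labels. Given $X$, the labels are independent, with means $\xi_i=\mu T_{e_i}$ and variance $1-\mu^2$. Therefore $\E[f(Y)\mid X]=f(\xi)$, and
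\[
 \Var f(Y)\ge\E\Var(f(Y)\mid X)\ge\sum_{j=1}^D\frac{(1-\mu^2)^j\|\E\nabla^jf(\xi)\|^2}{j!}.
\]
The tensor $\nabla^jf$ vanishes at repeated indices. Equations~\eqref{eq:appell} and~\eqref{eq:expansion}, followed by Cauchy--Schwarz, give $\Cov(X_v,f(Y))^2\le r_v\Var f(Y)$, where
\[
 r_v=\sum_{j=1}^D\frac{(1-\mu^2)^{-j}}{j!}\sum_{i_1,\ldots,i_j\text{ distinct}}\kappa(X_v,\xi_{i_1},\ldots,\xi_{i_j})^2 .
\]
Hence $\E(f(Y)-X_v)^2\ge\Var X_v-r_v$, however the coefficients were chosen.

Now average over the addresses. Any ordered $j$-tuple of addresses occurs at distinct indices at most $(m/n^k)^j$ times in expectation. (This also holds when addresses are sampled without replacement.) For $\theta\le1$, Lemma~\ref{lem:signal} gives
\[
 \E r_v\le\sum_{j=1}^D\frac{\|\kappa(X_v,S^{[j]})\|^2}{j!}\le2\theta .
\]
Sum over $v$ and use~\eqref{eq:averages}. The risk is at least $1-O(\bar Q/n+\eta+\theta)$, which is $1-o(1)$ when $\eta\to0$ slowly enough.
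\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rare}]
The uniform law on a set of density at least $e^{-Q}$ has deficit at most $Q$, so both proofs above apply to it. In the sparse record, take the set of sources with conditional risk at most $1-\epsilon$. If its density exceeded $e^{-Q}$, its average risk would be $1-o(1)$, a contradiction.

In the Gaussian record, fix $W=w$ and take the set of sources for which some block has dither-averaged overlap at least $\epsilon$. If its density exceeded $e^{-Q}$, the sum of the $k$ expected overlaps on this set would be both at least $\epsilon$ and, by~\eqref{eq:overlap}, $o(1)$. The bound is uniform in $w$, so we may integrate over $w$.
\end{proof}

\section{A matching estimator from coordinate readings}\label{app:upper}
\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $\ell=\lceil\log_{k-1}\log_2d\rceil+1$ and $b=k(k-1)^\ell=O(\log d)$. We first form $b$ unbiased estimates $\widehat T$ of $T$ that are affine in the labels and independent given $X$. For every fixed tensor $M$ they will satisfy
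\begin{equation}\label{eq:batch}
 \Var(\langle\widehat T,M\rangle\mid X)\le n^{k-1}\|M\|^2/d_0,\qquad d_0\asymp d/b,\quad d_0\le d .
\end{equation}
In the sparse record, use disjoint batches of $m_0=\lfloor m/b\rfloor$ observations, and place $n^kY_i/(\mu m_0)$ at address $e_i$. In the Gaussian record, let $v\le2$ be the noise variance including any dither. Draw independent centered Gaussian tensors $G_1,\ldots,G_b$ with entry variance $bv$, and let $\bar G$ be their average. Adding $G_l-\bar G$ to the record gives independent copies with noise variance $bv$. Divide each by $\tau$.

Put $\Lambda=d_0^{1/(k-2)}$, so that $\Lambda\to\infty$ and $\Lambda\le\sqrt n$. Read the first $q=\lceil4n/\Lambda\rceil$ signs in each block. The depth-zero estimate of a block equals $n/q$ times the source on those coordinates and zero elsewhere. A depth-$(j+1)$ estimate of a block contracts a fresh $\widehat T/n^{k-1}$ with depth-$j$ estimates of the other $k-1$ blocks. Give every node of these recursion trees its own $\widehat T$. At depth $\ell$, the $k$ trees use at most $b$ of them, so the degree is at most $b$.

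Condition on $X$. Every estimate $\hat x$ of block $i$ has $\E\langle\hat x,X_i\rangle/n=1$. Let $s_j$ and $\omega_j$ be the largest values of $\E\|\hat x\|^2/n$ and $\E(\langle\hat x,X_i\rangle/n)^2$ at depth $j$. Then $s_0\le\Lambda/4$ and $\omega_0=1$. Independence of the children and~\eqref{eq:batch} give
\[
 s_{j+1}\le\omega_j^{k-1}+\frac{s_j^{k-1}}{d_0},\qquad
 \omega_{j+1}\le\omega_j^{k-1}+\frac{s_j^{k-1}}{d_0n}.
\]
As long as $s_j\le\Lambda/4$, the second recursion gives $\log\omega_{j+1}\le(k-1)\log\omega_j+\Lambda/n$. Hence $\log\omega_j\le b\Lambda/n=o(1)$. The first recursion then gives
\[
 2s_{j+1}/\Lambda\le\max\{8/\Lambda,\ (2s_j/\Lambda)^{k-1}\}.
\]
By induction, $2s_j/\Lambda\le\max\{8/\Lambda,2^{-(k-1)^j}\}$, which also maintains $s_j\le\Lambda/4$. Thus $s_{\ell-1}\le4$ and $s_\ell\le1+o(1)$. The risk is at most $s_\ell-1=o(1)$.

Averaging the estimator over the auxiliary Gaussians preserves the degree bound and cannot increase the risk. Each wrong sign contributes at least one to the squared error, which gives the overlap claim.
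\end{proof}

\end{document}
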